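# Estimation of Games under No Regret when Demand Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract**

When demand is known, regret guarantees let a researcher recover the marginal costs of pricing algorithms. These guarantees also force algorithms to experiment, so we ask whether they can replace the demand estimate. With linear demand, the answer depends on the number of sellers. Suppose expected regret is $O(n^\beta)$ at every date $n$. A lone seller reveals its cost for every $\beta<1$. Two sellers reveal theirs if $\beta<2/3$, and need not if $\beta>2/3$. Three or more sellers can keep costs hidden forever with regret $O(\sqrt{n\log\log n})$. We find the optimal estimation exponent for every number of sellers and every $\beta\in(1/2,1)$, and show that least squares attains it. The single-seller exponent is unchanged under nonparametric demand. Guarantees that hold with high probability, or against shifting demand, restore the known-demand exponent.

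Keywords: Algorithmic Pricing; Regret Minimization; Markups; Minimax Estimation.

JEL Classification: C13; C57; D83; L13.

## 1 Introduction

Measuring a markup takes a model of conduct and an estimate of demand. For markets run by algorithms, Lomys and Magnolfi (2024) supply the model of conduct: sellers have no regret, and bounds on expected regret determine how precisely costs can be inferred. In their pricing games, the probability of a sale is known to the researcher or estimated in a separate step.

That step needs price variation, which no-regret play tends to remove. With constant costs and linear demand, prices settle at the Nash equilibrium. Their limiting distribution cannot distinguish a high cost and elastic demand from a low cost and inelastic demand.

A regret guarantee, however, says more than that regret is small in the market we observe. It says that regret would also have been small under other demand functions. To keep this promise, an algorithm must test demand, and the researcher sees every price and sale that the algorithm sees. In this paper, we ask whether this is enough. *Does a regret guarantee make outside information about demand unnecessary?*

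The answer is yes for one seller and no for three or more. For two sellers, it changes when guaranteed regret crosses $n^{2/3}$. We also determine how fast costs can be learned. If regret is $O(n^\beta)$, the best error after $N$ periods is about $N^{-(1-\beta)/2}$ with known demand. With unknown demand, it is about

$$N^{-\frac{(1-\beta)^2}{2\beta}}\ \text{ for one seller,}\qquad N^{-\frac{(1-\beta)(2-3\beta)}{2(3\beta-1)}}\ \text{ for two sellers and }\beta<2/3.$$

The reason is that checking a guess takes less variation than estimating a function. A seller who has a guess about demand can test it along a few random directions in price space. Any fixed error is likely to show up, so expected regret is small under every demand function. The researcher does not know the guess, and must entertain every demand function that agrees with the data along the directions actually drawn. Two random directions suffice for the sellers. With three prices, one direction is left unexplored.

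**Related Literature.** Nekipelov, Syrgkanis, and Tardos (2015) introduced inference from no-regret behavior, with counterfactual outcomes available to the researcher. Hartline, Long, and Zhang (2024) and Hartline, Wang, and Zhang (2025) audit sellers whose demand and costs are unknown, using the distributions from which prices were drawn. Work on inverse bandits assumes a known algorithm (Guo et al., 2022) or estimable choice probabilities (Petriconi, Menet, and Vernade, 2026). Our researcher knows only the guarantee.

The closest results show that low regret requires price dispersion in expectation (Broder and Rusmevichientong, 2012; Keskin and Zeevi, 2014). For linear bandits with curved action sets, Banerjee, Ghosh, Chowdhury, and Gopalan (2023) show that $O(\sqrt n)$ regret forces the expected design matrix to grow in every direction. They obtain a high-probability version under an extra condition on the trajectory. We impose no such condition, allow any regret exponent and any number of competing agents, and bound all estimators of the agents' costs.

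We borrow the device of rotating demand around the posted price from the pricing papers above. Random verification goes back at least to Freivalds (1977). Following a script and reverting to a safe algorithm is also a known construction (Monnot and Piliouras, 2017). In Hansen, Misra, and Pai (2021), correlated experiments mislead the sellers. Here they obstruct only the researcher.

**Road Map.** Section 2 sets up the model. Section 3 constructs algorithms that conceal costs. Section 4 derives the optimal exponents, and Section 5 drops linearity. Section 6 concludes. Appendix A contains the proofs.

## 2 Empirical Model

### 2.1 Strategic Interaction

Sellers $i=1,\dots,I$ have constant marginal costs $c_i$. In each period $n$, they simultaneously choose prices from a compact interval $A$. At the price vector $p$, seller $i$ sells with probability

$$s_i(p)=\alpha_i-b_ip_i+\sum_{j\ne i}g_{ij}p_j$$

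and has payoff $u_i(p)=(p_i-c_i)s_i(p)$. Sales are $y_{i,n}=\mathbb 1\{W_{i,n}\le s_i(p_n)\}$, where the $W_{i,n}$ are independent and uniform on $[0,1]$. The structural parameters $\lambda$ are the costs and demand coefficients. They lie in a compact box $\Lambda$ with nonempty interior.

**Assumption 1.** *There is $\kappa>0$ such that, for all $\lambda\in\Lambda$:*

1. *Sale probabilities lie in $[\kappa,1-\kappa]$ on $A^I$.*
2. *The matrix $B$ with entries $B_{ii}=b_i$ and $B_{ij}=-g_{ij}$ satisfies $v^\top Bv\ge\kappa|v|^2$ for all $v$.*
3. *Best responses are at distance at least $\kappa$ from the endpoints of $A$.*

A Nash equilibrium $p^*$ exists by Brouwer's theorem and satisfies

$$c_i=p_i^*-s_i(p^*)/b_i.\tag{1}$$

In particular, markups are bounded away from zero. Substituting (1) into the payoffs gives

$$\sum_i\big[u_i(p_i^*,p_{-i})-u_i(p)\big]=(p-p^*)^\top B(p-p^*)\ge\kappa|p-p^*|^2.\tag{2}$$

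Hence $p^*$ is the only coarse correlated equilibrium (compare Even-Dar, Mansour, and Nadav, 2009). With known demand, the identified set of Lomys and Magnolfi is a single point.

### 2.2 Regret Guarantees

An *algorithm* chooses a price using past price vectors, the seller's own past sales, and private randomness. Cumulative regret is

$$\mathrm{Reg}_{i,n}=\Big(\max_{x\in A}\sum_{m\le n}\big[u_i(x,p_{-i,m})-u_i(p_m)\big]\Big)^+.$$

**Definition 1** (Guarantees)**.** *Fix $c_i$. An algorithm has the anytime guarantee $(R_n)$ if $\mathbb E\,\mathrm{Reg}_{i,n}\le R_n$ for all $n$, for every demand function allowed by $\Lambda$, and for all history-dependent behavior of the rivals. It has the terminal guarantee $R_N$ if this holds at the single date $N$.*

Regret of order $\sqrt n$ is feasible (Lemma 1 in the appendix). It is the optimal order in pricing with unknown linear demand (Keskin and Zeevi, 2014).

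### 2.3 Data-Generating Process

Fix a compact box $\Lambda_0\subset\operatorname{int}\Lambda$ with nonempty interior. A *data-generating process* (DGP) consists of parameters $\lambda\in\Lambda_0$ and one algorithm per seller, each with the stated guarantee at that seller's true cost. The researcher knows $\Lambda$ and the guarantee, and observes one history of all prices and sales. She knows neither $\lambda$ nor the algorithms.

**Discussion.** As in Lomys and Magnolfi, sellers may know more than the guarantee requires, and may run the same software. We depart from their model in two ways. Prices are continuous, which our negative results use. Costs are constant, so all price variation comes from the algorithms themselves.

## 3 Concealment under No Regret

**Theorem 1** (Concealment)**.** *Consider any of the following cases, with the constant $\Gamma$ large enough.*

*(a) $I\ge3$, the anytime guarantee is $\Gamma\sqrt{n\log\log 3n}$, and the entire infinite history is observed.*

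*(b) $I=2$, the anytime guarantee is $\Gamma n^\beta$ with $2/3<\beta<1$, and the entire infinite history is observed.*

*(c) $I\ge2$, the terminal guarantee is $\Gamma\sqrt N$, and $N$ periods are observed.*

*There is $\varepsilon_0>0$, independent of $N$, such that every estimator of $c_1$ errs by at least $\varepsilon_0$ with probability at least $0.4$ under some DGP.*

### 3.1 Illustration: Two Sellers on a Line

Let $s_1=0.85-0.2p_1+0.05p_2$ and $c_1=1$, with a symmetric rival. Then $p^*=(3,3)$. The same equilibrium arises if $s_1=0.85-0.25p_1+0.1p_2$ and $c_1=1.4$. The two demand functions agree on the diagonal, so experiments with $p_1=p_2$ cannot separate them.

A seller who always experimented on the diagonal would have no guarantee, because it could hold the wrong guess forever. Experimenting on a randomly drawn line protects it, because a fixed error is unlikely to vanish on that line. Yet whichever line is drawn, the researcher faces an ambiguity like the one above.

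### 3.2 Guess-and-Verify Algorithms

The sellers share a reference vector $p^0$ whose coordinates are at distance at least $\kappa$ from the endpoints of $A$. They also share a *schedule*. It consists of amplitudes $\delta,\eta_{k,1},\eta_{k,2}\in[0,\kappa/2]$ and tolerances $a_k\ge1$ with $\sum_k\exp(-a_k)\le1$. Seller $i$ holds a guess $s_i^0$, allowed by $\Lambda$, under which $|\partial_iu_i(p^0)|\le\delta$. Let $n_k=2^k$.

(i) *Opening.* Seller $i$ privately draws $U_i,V_i^1,V_i^2$, independent and uniform on $[-1,1]$. In periods 1–3, it posts $p_i^0+\kappa U_i$, $p_i^0+\kappa V_i^1$, and $p_i^0+\kappa V_i^2$. The vectors $U,V^1,V^2$ can now be read from prices. Let $P=p^0+\delta U$.

(ii) *Epochs.* In epoch $k=0,1,\dots$, it posts its coordinate of each of
$$P,\qquad P+\eta_{k,1}V^1,\qquad P+\eta_{k,2}V^2$$
for $n_k$ periods.

(iii) *Alarm.* It switches permanently to the algorithm of Lemma 1 if a rival leaves this script. It also switches if, at the end of an epoch, its sale frequency at one of the three vectors differs from its guess by more than $t_k=K\sqrt{a_k/n_k}$.

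Choose $K\ge1$ so that $6I\exp(1-2K^2)\le0.01$. If all guesses are correct, Hoeffding's inequality shows that with probability at least $0.99$ no alarm ever occurs. In finite-sample constructions, sellers also switch after period $N$, and sums over $k$ are restricted to $n_k\le N$.

The next two propositions describe what a schedule costs the sellers and what it reveals to the researcher.

**Proposition 1** (Regret)**.** *Let $\omega_k\ge\omega_k'$ be the two largest of $\delta,\eta_{k,1},\eta_{k,2}$. Whether or not its guess is correct, and however rivals behave, seller $i$ has*

$$\mathbb E\,\mathrm{Reg}_{i,n}\le C\sqrt n+C\sum_{k:\,n_k\le n}\Big(n_k\omega_k^2+\frac{a_k}{\omega_k\omega_k'}\Big),$$

*where $C$ does not depend on the schedule.*

**Proposition 2** (Information)**.** *Let $d=\min\{I-1,2\}$ and*

$$H=\sum_k n_k\sum_{d<r\le2}\eta_{k,r}^2.$$

*There is $\gamma>0$, independent of the schedule, with the following property. If $\delta\le\gamma$, every estimator of $c_1$ errs by at least $\gamma/\sqrt{1+H}$ with probability at least $0.4$ for some $\lambda\in\Lambda_0$, when all sellers use the schedule with correct guesses and $p^0=p^*$.*

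Two directions suffice because payoffs are quadratic. An error of size $\Delta$ in the own-price slope costs about $\Delta^2$ per period. Each random test lets it through with probability proportional to $1/\Delta$, so two tests offset the loss. Meanwhile, up to $I-1$ directions can be explored without revealing that slope.

## 4 Econometrics

### 4.1 Estimation

Let $\bar p_i$ and $\bar y_i$ be seller $i$'s average price and sale frequency over $N$ periods. Regress $y_{i,n}$ on a constant and all prices, and let $-\hat b_i$ be the own-price coefficient. Following (1), set

$$\hat c_i=\bar p_i-\bar y_i/\hat b_i,\tag{3}$$

with any convention when this is undefined. Its precision depends on price dispersion in the least explored direction,

$$J_N=\min\Big\{\sum_{m\le N}h(p_m)^2:\ h\text{ affine},\ \max_j|\partial_jh|=1\Big\}.$$

**Proposition 3** (Realized Dispersion)**.** *Fix $\beta\in(1/2,1)$ and write $r_m=m^\beta\log N$. Let $n\le N$ and $\Delta>0$ depend on $N$, with $\Delta\to0$ and $r_n/(\Delta^2n)\to0$. If all sellers have the guarantee $\Gamma m^\beta$ at dates $m=n$ and $m=N$, then, uniformly over DGPs,*

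$$\mathbb P(J_N\le\Delta^{-2})\le o(1)+C\big(1+\Delta\sqrt{r_n}\big)^{I-1}\Big(1+\Delta\sqrt{nr_N/N}\Big)\frac{r_n}{\Delta^2n}.\tag{4}$$

The last factor bounds the chance that the sellers overlook one given rotation of demand. The other factors count the rotations they could overlook.

### 4.2 Optimal Rates

**Definition 2** (Optimal Exponent)**.** *Estimators $\hat c$, one for each $N$, attain the exponent $e$ if $\sup_{\mathrm{DGP}}\mathbb P(|\hat c-c|>N^{-e})\to0$. The optimal exponent is the supremum of the attainable exponents.*

**Theorem 2** (Optimal Exponents)**.** *Let $\beta\in(1/2,1)$, and let $\Gamma$ be large enough. The optimal exponents are:*

| Guarantee | Known demand, any $I$ | $I=1$ | $I=2$ | $I\ge3$ |
|---|---|---|---|---|
| Anytime $\Gamma n^\beta$ | $\dfrac{1-\beta}{2}$ | $\dfrac{(1-\beta)^2}{2\beta}$ | $\dfrac{(1-\beta)(2-3\beta)^+}{2(3\beta-1)}$ | $0$ |
| Terminal $\Gamma N^\beta$ | $\dfrac{1-\beta}{2}$ | $\dfrac{(2-3\beta)^+}{2}$ | $0$ | $0$ |

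*In the last three columns, demand is unknown, and the estimator (3) attains every positive exponent below the optimal one.*

The estimator uses neither $\beta$ nor $\Gamma$. As $\beta\downarrow1/2$, all nonzero entries tend to $1/4$. Otherwise, unknown demand is costly: at $\beta=0.6$, the anytime row reads $1/5$, $2/15$, $1/20$, $0$.

### 4.3 Stronger Guarantees

The algorithms of Section 3 accept a small chance of a large loss, and they rely on demand not reacting to their random directions. Ruling out either feature removes the obstacle.

**Theorem 3** (Recovering the Known-Demand Exponent)**.** *Let $\beta\in(1/2,1)$. Suppose all sellers have the terminal guarantee $\Gamma N^\beta$ and all satisfy one of the following strengthenings.*

*(a) $\mathbb P(\mathrm{Reg}_{i,N}>\Gamma N^\beta)\le N^{-I}$ in every environment of Definition 1.*

*(b) The guarantee also holds when the demand coefficients are chosen anew each period, within $\Lambda$, as a function of past prices.*

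*Then, for every $I$, the estimator (3) attains every exponent in $(0,(1-\beta)/2)$.*

In (b), true demand remains fixed. Only the algorithms' promise is stronger. In Lomys and Magnolfi, designing for an adversarial environment is the conservative assumption, because it yields looser regret bounds. When demand is unknown, that assumption also guarantees the price variation the researcher needs.

## 5 Nonparametric Demand

Let $\mathcal S(\kappa,L)$ consist of the $C^2$ demand functions on $A^I$ that have first and second derivatives bounded by $L$, satisfy parts 1 and 3 of Assumption 1, and have $\partial_i^2u_i\le-\kappa$, for all costs allowed by $\Lambda$. Take $L$ large enough to include our linear demand functions.

**Theorem 4** (Smooth Demand)**.** *Suppose true demand may be any element of $\mathcal S(\kappa,L)$, and guarantees must hold over $\mathcal S(\kappa/2,2L)$. Then Theorem 1(a), Theorem 1(c), and both single-seller exponents of Theorem 2 remain valid. The exponents are attained by applying (3) with a local regression.*

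Thus, a lone seller's cost can be recovered without instruments, a functional form for demand, or knowledge of the algorithm.

## 6 Conclusion

A bound on expected regret can replace a demand estimate in a monopoly, sometimes in a duopoly, and not in larger markets. A tail bound, or a guarantee against shifting demand, can replace it for any number of sellers with linear demand.

We do not settle whether duopoly costs can be consistently estimated at exactly $\beta=2/3$, whether the iterated logarithm in Theorem 1(a) is necessary, or what the anytime duopoly exponent is under nonparametric demand. Our positive results also exclude demand shocks that sellers observe and the researcher does not.

## Appendix

## A Proofs for Sections 3–5

The constant $C$ may change between lines. It never depends on $n$, $N$, or the DGP. In Sections A.1–A.3, it also does not depend on the schedule, $\beta$, or $\Gamma$.

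### A.1 A Default Algorithm

The next lemma combines standard tools: one-point gradient estimates (Flaxman, Kalai, and McMahan, 2005) and an auxiliary sequence of iterates (Nemirovski et al., 2009).

**Lemma 1.** *Some algorithm has the anytime guarantee $C\sqrt n$. For $\Gamma$ large enough, it also satisfies both conditions of Theorem 3.*

**Proof.** Projected gradient ascent on an interval, with steps $1/(\mu m)$ and $\mu$-strongly concave objectives $\phi_m$, has iterates $x_m$ satisfying

$$\sum_{m\le n}[\phi_m(x)-\phi_m(x_m)]\le\sum_{m\le n}\frac{\phi_m'(x_m)^2}{2\mu m}\quad\text{for all }x\tag{5}$$

(Hazan, Agarwal, and Kale, 2007, proof of Theorem 1).

Let $A'$ be $A$ shortened by $\kappa$ at each end, and let $f_m=u_i(\cdot,p_{-i,m})$. Each $f_m$ is concave with its maximizer in $A'$, so the best fixed price lies in $A'$. Set $\tau_m=\kappa m^{-1/4}$, and let $\bar f_m(x)$ be the average of $f_m$ over $[x-\tau_m,x+\tau_m]$. On $A'$, this function is $\kappa$-strongly concave and within $C\tau_m^2$ of $f_m$.

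The algorithm keeps $x_m\in A'$ and posts $x_m+\tau_m\sigma_m$, where $\sigma_m$ is a fresh random sign. Given the past and $f_m$, the variable $G_m=\sigma_m(p_{i,m}-c_i)y_{i,m}/\tau_m$ has mean $\bar f_m'(x_m)$. The next iterate is the projection of $x_m+2G_m/(\kappa m)$ on $A'$.

Put $\xi_m=\bar f_m'(x_m)-G_m$ and

$$\phi_m(x)=G_m(x-x_m)-\tfrac\kappa4(x-x_m)^2,\qquad\psi_m(x)=\xi_m(x-x_m)-\tfrac\kappa4(x-x_m)^2.$$

Strong concavity gives $\bar f_m(x)-\bar f_m(x_m)\le\phi_m(x)+\psi_m(x)$. Since $|G_m|,|\xi_m|\le Cm^{1/4}$, inequality (5) gives $\sum\phi_m(x)\le C\sqrt n$. It also gives $\sum\psi_m(x)\le S+C\sqrt n$, where $S=\sum\psi_m(z_m)$ and $z_m$ are the gradient iterates for $(\psi_m)$.

The differences $z_m-x_m$ are predictable. Hoeffding's lemma therefore yields $\mathbb E\exp(S/(C\sqrt n))\le1$ for large $C$, so $\mathbb ES^+\le C\sqrt n$. Finally, $\bar f_m(x_m)-f_m(p_{i,m})$ is a bounded martingale difference plus $O(\tau_m^2)$. Summing proves the guarantee.

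The exponential bound and Azuma's inequality give regret at most $C\sqrt N\log 3N$ with probability at least $1-N^{-I}$. The argument never required demand to be the same across periods. ∎

### A.2 Proof of Proposition 1

Let $h=s_i-s_i^0$ and $\Delta=|\partial_ih|$. Before an alarm, we bound regret by the loss relative to each period's best response. By strong concavity, this loss is at most $C(\partial_iu_i(p))^2$. At a scripted price vector of epoch $k$,

$$|\partial_iu_i(p)|\le C\big(\omega_k+\Delta+|h(P)|\big).\tag{6}$$

For each of the three blocks of epoch $k$, take the sup-distance between the empirical distribution function of the shocks $W_{i,m}$ and the uniform distribution function. Let $Z_k$ be the largest of these distances, and put $T_k=t_k+Z_k$. This variable is independent of the opening periods. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb ET_k^2\le Ca_k/n_k$.

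If epoch $k$ passes without an alarm, then $|h|\le T_k$ at its three price vectors. Hence

$$|h(p^0+\delta U)|\le T_k,\qquad|\eta_{k,r}\nabla h\cdot V^r|\le2T_k\quad(r=1,2).\tag{7}$$

Given $T_k$, these three conditions are decided in periods 1, 2, and 3. In each of those periods, seller $i$'s draw is uniform given the past and the rivals' simultaneous prices. If the relevant amplitude is $\omega$, the draw enters with a coefficient of magnitude $\Delta\omega$. That condition therefore has conditional probability at most $2T_k/(\Delta\omega)$. Using the two largest amplitudes,

$$\Delta^2\,\mathbb P(\text{epoch }k\text{ passes}\mid T_k)\le\frac{4T_k^2}{\omega_k\omega_k'}.$$

Passing also implies $h(P)^2\le T_k^2\le CT_k^2/(\omega_k\omega_k')$. Epoch $k+1$ is played only if epoch $k$ passes. By (6), its expected loss is at most

$$Cn_{k+1}\omega_{k+1}^2+\frac{Ca_k}{\omega_k\omega_k'}.$$

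Every epoch reached by date $n$ has $n_k\le n$. The opening, epoch 0, and the period of a rival's first deviation cost $O(1)$. Play after the switch adds at most $C\sqrt n$ by Lemma 1. ∎

### A.3 Proof of Proposition 2

*Two priors.* Fix an interior point of $\Lambda_0$. Let $p^0$ be its equilibrium and $c$ the cost of seller 1. Hold the other sellers' parameters fixed. Put $\varepsilon=2\gamma/\sqrt{1+H}$ and $c'=c+\varepsilon$. For $z\in\{c,c'\}$ and $(\ell,g)\in\mathbb R\times\mathbb R^{I-1}$, define

$$s^{z,\ell,g}(p)=\ell-\frac{\ell}{p_1^0-z}(p_1-p_1^0)+g\cdot(p_{-1}-p_{-1}^0).$$

These are exactly the affine functions that satisfy seller 1's first-order condition at $p^0$ with cost $z$.

Under prior $z$, the cost is $z$ and $(\ell,g)$ is uniform on a small fixed ball around its original value. If the ball and $\gamma$ are small, all these parameters lie in $\Lambda_0$ and have equilibrium $p^0$. All sellers guess correctly.

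Call the *scripted history* the history that would result if alarms were ignored. Under either prior, it equals the actual history with probability at least $0.99$. Its prices depend only on $(U,V^1,V^2)$, whose law is the same under both priors.

*An invisible rotation.* With probability at least $0.99$, the $d\times d$ matrix $(V_j^r)_{r\le d,\ 2\le j\le d+1}$ has an inverse of norm at most $C$. This is vacuous if $d=0$. Condition on such a draw of $(U,V^1,V^2)$. There is then an affine function $\varphi$ with

$$\partial_1\varphi=1,\qquad\varphi(P)=0,\qquad\nabla\varphi\cdot V^r=0\ \ (r\le d),\qquad|\nabla\varphi|\le C.$$

Given $(\ell,g)$, let $b=\ell/(p_1^0-c)$ and

$$t=-\frac{b\varepsilon}{p_1^0-c'+\varphi(p^0)}.$$

Because $|\varphi(p^0)|\le C\delta\le C\gamma$, the denominator is bounded away from zero, and $|t|\le C\varepsilon$. By construction,

$$\ell+t\varphi(p^0)=(b-t)(p_1^0-c').$$

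Therefore $s^{c,\ell,g}+t\varphi=s^{c',\ell',g'}$, where $\ell'=\ell+t\varphi(p^0)$ and $g'=g+t\nabla_{-1}\varphi$. The map $(\ell,g)\mapsto(\ell',g')$ is linear and within $C\varepsilon$ of the identity. It thus moves the uniform distribution on the ball by at most $C\varepsilon$ in total variation.

*Comparing histories.* The two paired demand functions agree at $P$ and at $P+\eta_{k,r}V^r$ for $r\le d$. They differ by at most $C\varepsilon\eta_{k,r}$ at the remaining epoch prices, and by at most $C\varepsilon$ in the three opening periods. Sale probabilities are bounded away from 0 and 1. The Kullback–Leibler divergence between the two laws of scripted sales is therefore at most $C\varepsilon^2(1+H)\le C\gamma^2$.

Apply Pinsker's inequality and average over $(\ell,g)$ and the opening draws. The laws of the actual history under the two priors are within $0.03+C\gamma$ in total variation, which is at most $0.2$ for small $\gamma$. Any estimator then errs by at least $\varepsilon/2$ with probability at least $0.4$ under one of the priors, and hence at some parameter in its support. ∎

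### A.4 Proof of Theorem 1

Here and in Section A.6, $a_k=2\log(k+2)$ unless stated otherwise. All listed amplitudes are multiplied by one constant, independent of $N$, that brings them below $\min\{\gamma,\kappa/2\}$.

(a) Take $\delta=0$ and $\eta_{k,1}=\eta_{k,2}=(a_k/n_k)^{1/4}$. Proposition 1 bounds regret by $C\sum_{n_k\le n}\sqrt{a_kn_k}\le C\sqrt{n\log\log3n}$. Since $d=2$, we have $H=0$.

(b) Take $\delta=0$, $\eta_{k,1}=n_k^{(\beta-1)/2}$, and $\eta_{k,2}=a_kn_k^{(1-3\beta)/2}$. Each summand in Proposition 1 is $O(n_k^\beta)$. Moreover, $H\le C\sum_ka_k^2n_k^{2-3\beta}<\infty$.

(c) Take $\delta=N^{-1/4}$, $\eta_{k,1}=n_k^{-1/4}$, $\eta_{k,2}=0$, and $a_k=1+\log_2(N/n_k)$. Regret is at most

$$C\sum_{n_k\le N}\big(n_k^{1/2}+a_kn_k^{1/4}N^{1/4}\big)\le C\sqrt N,$$

and $H=0$.

In each case, Proposition 2 completes the proof. ∎

### A.5 Proof of Proposition 3

Let $D_m=\sum_{l\le m}|p_l-p^*|^2$. By (2), $\kappa D_m\le\sum_i\mathrm{Reg}_{i,m}$. By Markov's inequality, the event

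$$\mathcal D=\{D_n\le r_n,\ D_N\le r_N\}$$

has probability at least $1-C/\log N$.

*Counting rotations.* Suppose $\mathcal D$ holds and $J_N\le\Delta^{-2}$. Then there are a seller $i$ and an affine $h$ with $\partial_ih=\Delta$, all slopes at most $\Delta$ in magnitude, and $\sum_{m\le N}h(p_m)^2\le1$. By the triangle inequality,

$$|h(p^*)|\le N^{-1/2}+C\Delta\sqrt{r_N/N}=o(\Delta).\tag{8}$$

Round $h(p^*)$ toward zero to a multiple of $n^{-1/2}$. Round the slopes other than $\partial_ih$ toward zero to multiples of $r_n^{-1/2}$. Because $D_n\le r_n$, the rounded function has a sum of squares over the first $n$ periods bounded by a constant $C_1$. It belongs to a deterministic family $\mathcal H_i$, whose members satisfy (8) and the slope conditions, with

$$|\mathcal H_i|\le C\big(1+\Delta\sqrt{r_n}\big)^{I-1}\Big(1+\Delta\sqrt{nr_N/N}\Big).\tag{9}$$

It remains to bound, for a fixed $h\in\mathcal H_i$, the probability of

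$$E_h=\Big\{D_n\le r_n,\ \sum_{m\le n}h(p_m)^2\le C_1\Big\}.$$

*Using the guarantee under other demand functions.* Keep the costs and algorithms, and replace $s_i$ by $s_i\pm h$. For large $N$, the new parameters lie in $\Lambda$. Denote the resulting laws by $\mathbb P^\pm$ and the equilibria by $p^\pm$.

Seller $i$'s marginal profit at $p^*$ becomes $\pm[h(p^*)+\Delta(p_i^*-c_i)]$. By (8), its magnitude is at least $\Delta/C$. Marginal profit is Lipschitz in prices, so $|p^\pm-p^*|\ge\Delta/C$. On $E_h$, it follows that

$$\sum_{m\le n}|p_m-p^\pm|^2\ge\big(\Delta\sqrt n/C-\sqrt{r_n}\big)^2\ge\Delta^2n/C.$$

Inequality (2) in the new game, the guarantees, and Markov's inequality give

$$\mathbb P^\pm(E_h)\le Cr_n/(\Delta^2n).\tag{10}$$

*Returning to the true law.* Let $\mathcal L^\pm$ be the likelihood ratios of $\mathbb P^\pm$ to $\mathbb P$ over $n$ periods. The algorithms' choice probabilities cancel. Period $m$ contributes to $\mathcal L^+\mathcal L^-$ either $1-h^2/s_i^2$ or $1-h^2/(1-s_i)^2$, evaluated at $p_m$. Since $\sup|h|\to0$, on $E_h$ we have

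$$\mathcal L^+\mathcal L^-\ge\exp(-2C_1/\kappa^2).$$

Thus $\mathcal L^++\mathcal L^-\ge1/C$ on $E_h$, and

$$\mathbb P(E_h)\le C\big[\mathbb P^+(E_h)+\mathbb P^-(E_h)\big].\tag{11}$$

Combining (9)–(11) and summing over $i$ and $h$ proves (4). ∎

### A.6 Proof of Theorem 2

*From dispersion to estimation.* We use Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011). Let $x_m$ be predictable vectors, let $\xi_m$ be martingale differences in $[-1,1]$, and put $M=\mathrm{Id}+\sum x_mx_m^\top$ and $S=\sum x_m\xi_m$. Then, with probability at least $1-\rho$,

$$S^\top M^{-1}S\le\log\det M+2\log(1/\rho).$$

Take $x_m=(1,p_m)$, $\xi_m=y_{i,m}-s_i(p_m)$, and $\rho=N^{-2}$. By Cauchy–Schwarz, simultaneously for all affine $h$,

$$\Big(\sum_mh(p_m)\xi_m\Big)^2\le C\Big(\sum_mh(p_m)^2+\|h\|^2\Big)\log N,\tag{12}$$

where $\|h\|$ is the norm of the coefficients.

If $J_N\ge1$, then $\|h\|^2\le C\sum h(p_m)^2$. Indeed, the definition of $J_N$ bounds the slopes, and Jensen's inequality bounds $h(\bar p)$. The least-squares error $h=\hat s_i-s_i$ satisfies $\sum h(p_m)^2=\sum h(p_m)\xi_m$. So (12) gives $\sum h(p_m)^2\le C\log N$, and

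$$|\hat b_i-b_i|\le C\sqrt{\log N/J_N}.$$

With probability tending to one, $\bar p$ and $\bar y_i$ are also within $C\sqrt{r_N/N}$ of $p^*$ and $s_i(p^*)$. By (1), this proves the known-demand upper bound.

Now let $\Delta=N^{-e}$ with $0<e<(1-\beta)/2$. If $\mathbb P(J_N\le\Delta^{-2})\to0$ uniformly, then $|\hat c-c|\le C\Delta\sqrt{\log N}$ with probability tending to one. All exponents below $e$ are then attained.

*Upper bounds.* Let $e>0$ be below the claimed exponent. We choose $n$ so that (4) tends to zero.

- *$I=1$, anytime.* Take $n=\lceil N^{(1-\beta)/\beta}\rceil$. Then $v=\Delta n^{(1-\beta)/2}$ grows as a power of $N$. The last term of (4) is at most $C(\log N)^{3/2}/v$.
- *$I=1$, terminal.* Take $n=N$. The last term is at most $Cr_N/(\Delta^2N)+Cr_N^{3/2}/(\Delta N)$, which vanishes because $e<1-3\beta/2$.
- *$I=2$, anytime, $\beta<2/3$.* Take $n=\lceil N^\nu\rceil$, where $e/(1-3\beta/2)<\nu<(1-\beta)/(3\beta-1)$. Then $\Delta\sqrt{r_n}\ge1$. The last term is at most
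$$C\frac{r_n^{3/2}}{\Delta n}+C\frac{r_n^{3/2}}{\sqrt n}\sqrt{\frac{r_N}{N}},$$
and the two inequalities on $\nu$ make these terms vanish.

In each case $n\le N$ and $r_n/(\Delta^2n)\to0$, as Proposition 3 requires.

*Lower bounds.* Theorem 1 covers the entries that are identically zero. For the rest, put $\delta=N^{(\beta-1)/2}$ and $q_k=a_kn_k^{-\beta}$. By Proposition 1, the anytime guarantee holds whenever $n_k\omega_k^2\le Cn_k^\beta$ and $\omega_k\omega_k'\ge q_k/C$. The first three schedules below meet these conditions because $\beta>1/2$.

- *$I=1$, anytime.* Take $\eta_{k,1}=\eta_{k,2}=\min\{\sqrt{q_k},q_k/\delta\}$. Then
$$H\le C\sum_ka_k^2\min\{n_k^{1-\beta},\,n_k^{1-2\beta}N^{1-\beta}\}\le N^{(1-\beta)^2/\beta+o(1)}.$$
- *$I=2$, anytime.* Take $\eta_{k,1}=n_k^{(\beta-1)/2}$. Take $\eta_{k,2}=q_k/\eta_{k,1}$ if $\delta\eta_{k,1}<q_k$, and zero otherwise. Only epochs with $n_k\le N^{(1-\beta)/(3\beta-1)+o(1)}$ contribute to $H$, each at most $Ca_k^2n_k^{2-3\beta}$. Hence
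$$H\le N^{(1-\beta)(2-3\beta)^+/(3\beta-1)+o(1)}.$$
- *Known demand.* Take $\eta_{k,1}=\eta_{k,2}=\sqrt{q_k}$, with correct guesses and $p^0$ the equilibrium at an interior point of $\Lambda_0$. Raising $c_1$ by $\delta/C$ preserves the condition on $\partial_1u_1(p^0)$. The same script therefore serves both costs, and the two histories coincide with probability at least $0.99$.
- *$I=1$, terminal.* Take $\eta_{k,1}=N^{(1-3\beta)/2}\log^2N$ and $\eta_{k,2}=0$. Since $\sum_ka_k\le C\log^2N$, terminal regret is $O(N^\beta)$. Here $H\le CN^{2-3\beta}\log^4N$.

Proposition 2 turns the three bounds on $H$ into the claimed bounds on the exponent. ∎

### A.7 Proof of Theorem 3

Take $\Delta=N^{-e}$ with $0<e<(1-\beta)/2$, and set $n=N$ in Section A.5. Then $|\mathcal H_i|\le CN^{I/2}$. By Section A.6, it suffices to show that $\mathbb P(E_i)\to0$ for each $i$, where $E_i=\bigcup_{h\in\mathcal H_i}E_h$.

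(a) On $E_h$, some seller's regret in the perturbed game is at least $\Delta^2N/C>\Gamma N^\beta$. So (10) improves to $\mathbb P^\pm(E_h)\le IN^{-I}$. By (11), $\mathbb P(E_i)\le CN^{-I/2}$.

(b) All $h\in\mathcal H_i$ satisfy $|h|\le C_2\Delta$ on $A^I$. Put $\zeta=1/(2C_2^2\Delta^2)$. Let $h_m$ be the average of the members of $\mathcal H_i$, with weights proportional to $\exp(-\zeta\sum_{l<m}h(p_l)^2)$.

The function $\exp(-\zeta z^2)$ is concave for $|z|\le C_2\Delta$. The exponential-weights bound (Cesa-Bianchi and Lugosi, 2006, Section 3.3) therefore gives, on $E_i$,

$$\sum_mh_m(p_m)^2\le\min_{h\in\mathcal H_i}\sum_mh(p_m)^2+\frac{\log|\mathcal H_i|}{\zeta}\le C.$$

Each $h_m$ is affine, has own-price slope $\Delta$, and depends only on past prices. Let $\mathbb P^\pm$ be the laws under period-$m$ demand $s_i\pm h_m$. Condition (b) covers these environments for large $N$. The likelihood argument for (11) applies to $E_i$ as a whole.

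In these environments, consider the fixed price $x=p_i^*\pm w\Delta$, where $w=(p_i^*-c_i)/(2b_i)$. Its gain over actual play is

$$\sum_m\big[u_i(x,p_{-i,m})-u_i(p_m)\big]\ \pm\ \sum_m(x-p_{i,m})\big[h_m(p_m)+\Delta(x-c_i)\big].$$

On $E_i$, we have $D_N=o(\Delta^2N)$. By (1) and Cauchy–Schwarz, the first sum is $(-b_iw^2+o(1))\Delta^2N$. The second, with its sign, is $(w(p_i^*-c_i)+o(1))\Delta^2N$. The total is at least $\Delta^2N/C$.

Markov's inequality gives $\mathbb P^\pm(E_i)\le CN^\beta/(\Delta^2N)\to0$. Hence $\mathbb P(E_i)\to0$. ∎

### A.8 Proof of Theorem 4

*Lower bounds.* The proof of Lemma 1 applies to the smooth class with $\kappa/2$ in place of $\kappa$. In Section A.2, set $\Delta=|\partial_ih(p^0)|$. Inequality (6) still holds.

If $\Delta\le C\delta$, the term $\Delta$ in (6) is absorbed by $\omega_k$. Otherwise, for $C$ large, $\partial_ih$ keeps its sign and has magnitude at least $\Delta/2$ on the cube of radius $\delta$ around $p^0$. The first condition in (7) then has probability at most $CT_k/(\Delta\delta)$. By Taylor's theorem, the other two conditions become

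$$|\eta_{k,r}\nabla h(P)\cdot V^r|\le2T_k+C\eta_{k,r}^2.$$

Thus Proposition 1 holds with $a_k+n_k\max_r\eta_{k,r}^4$ in place of $a_k$. The added term is $O(a_k)$ for the schedules of Theorem 1(a), Theorem 1(c), and the two single-seller cases. Those algorithms keep their guarantees. Proposition 2 applies unchanged, since its true demand functions are linear.

*Upper bounds.* Let $I=1$, and choose $\Delta$ and $n$ as in Section A.6. Strong concavity replaces (2). The first-order condition $s(p^*)+(p^*-c)s'(p^*)=0$ bounds both $|p^*-c|$ and $|s'(p^*)|$ away from zero.

For an interval $Q$, let $J(Q)=\min_x\sum_{m\le N:\,p_m\in Q}(p_m-x)^2$. Take $Q=[p^*-\Delta,p^*+\Delta]$. On $\mathcal D$, at least half of the prices lie in $Q$ for large $N$. Their mean $x$ therefore satisfies $|x-p^*|\le\sqrt{2r_N/N}=o(\Delta)$.

If $J(Q)\le\Delta^{-2}$, round the level of $h(p)=\Delta(p-x)$ as in Section A.5. The possible rounded functions number at most (9), and each is bounded by $2\Delta^2$ on $Q$. Replace each by

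$$\tilde h(p)=\iota\,h(p)\,\chi\big((p-p^*)/\Delta\big).$$

Here $\chi$ is a fixed smooth function with values in $[0,1]$, supported on $[-1,1]$ and equal to one near zero, and $\iota>0$ is a small constant.

Then $|\tilde h|\le C\Delta^2$, $|\tilde h'|\le C\Delta$, and $|\tilde h''|\le C\iota$. So $s\pm\tilde h\in\mathcal S(\kappa/2,2L)$ for large $N$. The perturbation moves marginal profit at $p^*$, and hence the optimal price, by at least $\Delta/C$. On the event in question, $\sum_{m\le n}\tilde h(p_m)^2\le C$. Thus (10) and (11) apply, and (4) holds with $J(Q)$ in place of $J_N$. Therefore $J(Q)>\Delta^{-2}$ with probability tending to one.

The researcher rounds $\bar p$ to a multiple of $1/N$ and takes the interval $\hat Q$ of radius $2\Delta$ around it. She computes the slope $-\hat b$ from the observations with prices in $\hat Q$. On $\mathcal D$, we have $Q\subset\hat Q$, so $J(\hat Q)\ge J(Q)$.

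Without sales noise, this slope is a weighted average of secant slopes of $s$ within $\hat Q$. It is therefore within $C\Delta$ of $s'(p^*)$. For the noise, apply (12) with regressors $(1,p_m)\mathbb 1\{p_m\in\hat Q\}$ to each of the $O(N)$ possible intervals, and take a union bound. The noise contributes at most $C\sqrt{\log N/J(\hat Q)}\le C\Delta\sqrt{\log N}$.

Finally, $\bar p$ and $\bar y$ are within $o(\Delta)$ of $p^*$ and $s(p^*)$ with probability tending to one. The first-order condition gives $|\hat c-c|\le C\Delta\sqrt{\log N}$, uniformly over DGPs. ∎
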